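# An exact relaxation threshold for asynchronous, forward-backward generalized Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the relaxation step of AD-GENO, the asynchronous generalized Nash equilibrium seeking algorithm of Cenedese, Belgioioso, Grammatico and Cao, can be when there are no delays and the step sizes are small. The answer is $4/(1+r)$, where $r$ is the ratio between the largest and the smallest activation probability. Below this value, and for small enough step sizes, the algorithm converges almost surely in every strongly monotone game with affine coupling constraints, on every connected graph. Above it, there is a quadratic game on a long path for which, with suitable arbitrarily small step sizes, it converges with probability zero. The published relaxation bound is therefore incorrect, by an unbounded factor. We also treat the whole published range of step sizes, under uniform activation and without delays. There, relaxation $2/3$ always suffices, whatever the conditioning of the preconditioner, while relaxation $1$ can fail with two players.

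## I. INTRODUCTION

### A. Motivation and literature overview

Asynchronous algorithms let the players of a network game update at their own pace, so that fast players need not wait for slow ones. For games with coupling constraints, Yi and Pavel [3] obtained such an algorithm by activating one block of a preconditioned forward-backward iteration at a time. Cenedese, Belgioioso, Grammatico and Cao [1] extended it to inequality constraints and implemented it with node variables, under the name AD-GENO.

In AD-GENO, agent $i$ is activated with probability $p_i$, and all agents use the same relaxation $\eta$. Almost sure convergence is asserted for
$$\eta\le\Big(2-\frac{\ell^2}{2\alpha\vartheta}\Big)\frac{cNp_{\min}}{2\bar\varphi\sqrt{p_{\min}}+1},\qquad c\in(0,1).\tag{1}$$
Here $N$ is the number of agents, $\bar\varphi$ bounds the delays, $\alpha$ and $\ell$ are the monotonicity and Lipschitz constants, and $\vartheta$ is large when the step sizes are small. This is the bound derived in the proof of [1, Th. 3]; the statements of [1, Th. 3, 4] allow more. The journal version [2] has a bound of the same form.

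The proof invokes ARock [4], but two hypotheses of that framework are not met. ARock divides the relaxation of block $i$ by $Np_i$, and it needs the blocks to be orthogonal in the metric in which the operator is nonexpansive. The primal-dual analyses in [5], [6] do rescale the relaxation, and their bounds deteriorate with the condition number of the preconditioner. The sharper analysis of ARock in [7] concerns orthogonal blocks, and [8]–[10] study different iterations. To our knowledge, the admissible relaxation of AD-GENO itself has not been determined, even without delays.

We prove three results on the delay-free algorithm. Let $r=p_{\max}/p_{\min}$.

- For small enough step sizes, each agent may choose any relaxation $\eta_i<4p_{\min}/(p_{\min}+p_i)$. For a common relaxation, this reads $\eta<4/(1+r)$ (Theorem 1).
- For every $\eta>4/(1+r)$, there are instances with many agents and arbitrarily small step sizes on which convergence has probability zero (Theorem 2). In particular, no positive multiple of (1) is sufficient.
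- For uniform activation and all the step sizes allowed in [1], $\eta\le2/3$ is sufficient and $\eta=1$ is not (Theorem 3).

The convergence proof adds to a weighted distance a version of Fukushima's regularized gap function [11]. The counterexamples use two classical tools for random matrix products: averaging around a rotation [12] and subharmonicity of the Lyapunov exponent [13].

### B. Structure of the paper

Section II collects notation and tools, and Section III describes the game and the algorithm. Sections IV and V establish the two sides of the threshold. Section VI treats large step sizes, and Section VII concludes. The proofs are in the Appendix.

## II. NOTATION

### A. Basic notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|v\|_Q^2=\langle v,Qv\rangle$. The projection onto a closed convex set $S$ is $\mathrm{proj}_S$. The coordinate vector of a scalar variable $a$ is $e_a$. The constants hidden in $O(\cdot)$ are absolute, except in the proof of Lemma 2.

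### B. Random matrix products

Let $M_1,\dots,M_N$ be square matrices, and let $i^1,i^2,\dots$ be i.i.d. indices with $\mathbb P[i^k=i]=p_i>0$. The *top Lyapunov exponent* is
$$\gamma=\lim_{k\to\infty}\tfrac1k\,\mathbb E\log\|M_{i^k}\cdots M_{i^1}\|.$$
It is at least the exponent of the restriction to any common invariant subspace. We use two known facts about real matrices.

**(F1)** [14] If the $M_i$ are invertible and have no nontrivial common invariant subspace, then $\frac1k\log\|M_{i^k}\cdots M_{i^1}v\|\to\gamma$ almost surely, for each $v\ne0$.

**(F2)** (Furstenberg; see [15, Ch. II].) Let the $M_i$ be $2\times2$ with $|\det M_i|=1$. If the group that they generate is unbounded and preserves no finite union of lines, then $\gamma>0$.

The next two lemmas adapt the techniques of [13] and [12].

**Lemma 1.** If the $M_i(t)$ are polynomial in $t$ and $\gamma(0)>0$, then $\gamma(t)>0$ for some arbitrarily small real $t>0$. □

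**Lemma 2.** Let $M_i=I+hP_i+h^2S_i$ be real, with $J=\sum_ip_iP_i$ skew-symmetric, and let $Q\succ0$ commute with $J$. For $\|v\|_Q=1$, define
$$f(v)=\sum_ip_i\big(2\langle Qv,S_iv\rangle+\|P_iv\|_Q^2-2\langle Qv,P_iv\rangle^2\big).$$
If the time average of $f(e^{tJ}v)$ is positive for every such $v$, then $\gamma>0$ for all small $h>0$. □

## III. PROBLEM FORMULATION

### A. Mathematical formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i$ to minimize $f_i(x_i,x_{-i})$, subject to the shared constraint $\sum_i(A_ix_i-b_i)\le0$ in $\mathbb R^m$. Let $F=\mathrm{col}(\nabla_{x_i}f_i)$, $\Omega=\prod_i\Omega_i$, $\Lambda=\mathrm{diag}(A_i)$ and $\bar b=\mathrm{col}(b_i)$.

**Standing Assumption 1.** Each $\Omega_i$ is nonempty, convex and compact, and the collective feasible set satisfies Slater's condition. □

**Standing Assumption 2.** The mapping $F$ is $\alpha$-strongly monotone and $\ell$-Lipschitz on the whole space. □

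The game then has a unique variational generalized Nash equilibrium (v-GNE), denoted by $x^*$.

The players communicate over a connected graph. Each edge $l=(i,j)$ is oriented, and we call its tail $i$ its *owner*. The incidence matrix $E$ acts by $(E\lambda)_l=\lambda_i-\lambda_j$.

### B. The algorithm

The state is $\varpi=(x,\sigma,\lambda)$, with a multiplier $\lambda_i\in\mathbb R^m$ for each agent and a variable $\sigma_l\in\mathbb R^m$ for each edge. The step sizes are $\delta>0$ and $\tau_i,\varepsilon_i>0$; the latter are collected in diagonal matrices $\tau,\varepsilon$. Define $T\varpi=(\tilde x,\tilde\sigma,\tilde\lambda)$ by
$$\begin{aligned}\tilde x&=\mathrm{proj}_\Omega\big(x-\tau(F(x)+\Lambda^\top\lambda)\big),\\ \tilde\sigma&=\sigma+\delta E\lambda,\\ \tilde\lambda&=\mathrm{proj}_{\mathbb R^{mN}_{\ge0}}\big(\lambda+\varepsilon(\Lambda(2\tilde x-x)-\bar b-E^\top(\sigma+\kappa\delta E\lambda))\big).\end{aligned}\tag{2}$$
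The algorithm of [1] has $\kappa=2$, which we assume everywhere except in Section V. Then $T$ is the forward-backward operator with preconditioner
$$\Phi=\begin{bmatrix}\tau^{-1}&0&-\Lambda^\top\\0&\delta^{-1}I&E\\-\Lambda&E^\top&\varepsilon^{-1}\end{bmatrix}.$$
It has fixed points, and all of them have $x=x^*$ [1, Prop. 1]. The step-size condition of [1] is
$$\Phi\succeq\vartheta I,\qquad\vartheta>\ell^2/(2\alpha).\tag{3}$$

Let $\Upsilon_i$ be the coordinate projection onto $x_i$, $\lambda_i$ and the edges owned by $i$. With i.i.d. activations $i^k$, the delay-free algorithm is
$$\varpi^{k+1}=\varpi^k+\eta_{i^k}\Upsilon_{i^k}(T\varpi^k-\varpi^k).\tag{4}$$
In [1], $\eta_i=\eta$ for all $i$ and $\sigma^0=0$. AD-GENO is the implementation of (4) that stores $E^\top\sigma$ at the nodes. It generates the same sequence $(x^k,\lambda^k)$ [1, proof of Th. 4], so we work with (4).

## IV. CONVERGENCE BELOW THE THRESHOLD

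**Theorem 1.** Suppose that
$$0<\eta_i<\frac{4p_{\min}}{p_{\min}+p_i}\qquad\text{for all }i.\tag{5}$$
There is a constant $C$, depending only on the probabilities and the relaxations, with the following property. If $\Phi\succeq\vartheta I$ and
$$\vartheta\ge C\max\{\ell^2/\alpha,\ \|\Lambda\|,\ \|E\|\},$$
then (4) satisfies $x^k\to x^*$ almost surely, from every initial state.

For a common relaxation $\eta<\eta^*:=4/(1+r)$, one can take $C=C_0\,r\sqrt N/(\eta^*-\eta)$, with $C_0$ absolute. □

**Remark 1.** Even with orthogonal blocks, the ARock bound gives at best $\eta_i<2p_{\min}/p_i$, and it requires the products $\eta_ip_i$ to be equal. Condition (5) needs no such coordination, and it allows the fast agents almost twice as much.

**Remark 2.** The following heuristic, not used in the proofs, explains (5). An edge owned by $i$ and the multiplier of its other endpoint $j$ form a lightly damped oscillator. In suitable units, the term $2\delta E\lambda$ in (2) removes energy at rate $4$. The random timing of $i$ and $j$ injects energy at rates $\eta_i$ and $\eta_ip_i/p_j$. These rates balance when $\eta_i(1+p_i/p_j)=4$. This balance concerns the mean square only. To obtain almost sure instability at the same point, we will spread the oscillation over many agents.

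## V. FAILURE ABOVE THE THRESHOLD

In this section $\eta_i=\eta$, and $\kappa>0$ is arbitrary.

### A. A quadratic game

All our counterexamples use the scalar game
$$f_i(x)=\tfrac\alpha2x_i^2-x_i,\qquad\Omega_i=[-1,1],\qquad\textstyle\sum_ix_i\le0,\tag{6}$$
with $A_i=1$ and $b_i=0$, so that $\ell=\alpha$. On a tree, the fixed point of $T$ is $\varpi^*=(0,0,\mathbf 1)$. Near it, both projections are inactive and $T\varpi-\varpi=D(\varpi-\varpi^*)$, where
$$D\begin{bmatrix}x\\\sigma\\\lambda\end{bmatrix}=\begin{bmatrix}-\tau(\alpha x+\lambda)\\\delta E\lambda\\\varepsilon\big(x-2\tau(\alpha x+\lambda)-E^\top(\sigma+\kappa\delta E\lambda)\big)\end{bmatrix}.$$
Set $M_i=I+\eta\Upsilon_iD$ and $D_{ij}=\Upsilon_iD\Upsilon_j$. The next lemma passes from these matrices to the nonlinear algorithm.

**Lemma 3.** Consider (6) on a tree with $N\ge2$ and positive step sizes. Assume that:

(i) for every $i$, $2\alpha\tau_i\ne1$ and $M_i$ is invertible;

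(ii) $I+\kappa D_{ii}$ is invertible for every agent $i$ that owns an edge;

(iii) either $\eta=1$, or every affine piece of every agent's update map is invertible.

If the $M_i$ have exponent $\gamma>0$, then $\mathbb P[x^k\to x^*]=0$ for all but countably many initial states. □

### B. A chain of fast and slow agents

Let $N>2N_0$, and label the agents $2N_0-N+1,\dots,2N_0$ along a path. The agents $1,3,\dots,2N_0-1$ are *fast*: each is activated with probability $rp_{\min}$ and owns both of its edges. All other agents have probability $p_{\min}$, and the remaining edges are oriented arbitrarily.

**Lemma 4.** Let $r\ge1$ and $\eta>2\kappa/(1+r)$. There is $N_0$ such that, for all $N>2N_0$ and $\delta>0$, the following holds. For some arbitrarily small $\varepsilon_1,\dots,\varepsilon_{2N_0}>0$, and with all other $\varepsilon_i$ and all $\tau_i$ equal to zero, the $M_i$ have exponent $\gamma>0$. □

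We can now state the lower bound.

**Theorem 2.** Let $r\ge1$ and $\eta>2\kappa/(1+r)$; for AD-GENO, this means $\eta>4/(1+r)$. Take $N_0$ from Lemma 4, any $N>2N_0$, and the game (6) with $\alpha=1$ on the above path. For every $\delta>0$, there are arbitrarily small $\tau_i,\varepsilon_i>0$ such that
$$\mathbb P[x^k\to x^*]=0$$
for all but countably many initial states of (4). □

Since $\delta$ is arbitrary too, these step sizes can satisfy $\Phi\succeq\vartheta I$ for any prescribed $\vartheta$. Hence $4/(1+r)$ in Theorem 1 cannot be replaced by any larger function of $r$.

**Corollary 1.** For every $\eta\in(0,2)$ and every delay bound $\bar\varphi$, there is an instance satisfying (1) and (3), with $\sigma^0=0$, on which AD-GENO converges with probability zero. Thus [1, Th. 3, 4] do not hold as stated. □

**Remark 3.** The algorithm of [2] has an additional Laplacian term. With its parameter $\rho$ equal to $1$, it is (2) with $\kappa=2+1/\delta$. On a path, its step-size conditions allow $\vartheta=4$, $\delta=1/6$ and all small $\tau_i,\varepsilon_i$. Theorem 2 then gives failure for $\eta>16/(1+r)$, whereas [2, Th. 3] admits every $\eta<1$ once $N$ is large. So that statement needs a correction as well.

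## VI. THE FULL RANGE OF STEP SIZES

For uniform activation, the threshold of Theorem 1 equals $2$. It does not persist over the whole range (3). However, the loss is only a constant factor, even when $\Phi$ is nearly singular.

**Theorem 3.**

(i) Assume (3), and let $\eta_i=\eta\,p_{\min}/p_i$ with $0<\eta\le2/3$. Then (4) satisfies $x^k\to x^*$ almost surely, from every initial state. In particular, under uniform activation, AD-GENO converges for every $\eta\le2/3$.

(ii) Let $N=2$, $p_1=p_2=1/2$ and $\eta_1=\eta_2=1$. There are $\alpha>0$ and step sizes satisfying (3) such that, in the game (6), $\mathbb P[x^k\to x^*]=0$ for all but countably many initial states. □

Part (i) removes, for this iteration, the condition number that enters the bounds of [5], [6].

## VII. CONCLUSION

Without delays and for small step sizes, the worst-case relaxation threshold of AD-GENO is exactly $4p_{\min}/(p_{\min}+p_{\max})$. In the same regime, (1) gives $2Np_{\min}$. The mean activation probability $1/N$ must therefore be replaced by the midpoint of the extreme probabilities. This change can raise the bound by at most a factor of two, and it can lower it by an arbitrary factor.

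We have not decided the case of equality, and the counterexample needs $N$ large in terms of $r$ and $\eta$. Over the whole range (3), the best constant for uniform activation lies between $2/3$ and $1$. Our convergence results do not cover delays, or large step sizes with unequal products $\eta_ip_i$.

## APPENDIX

### Proof of Lemma 1

The functions $\gamma_k(t)=\frac1k\mathbb E\log\|M_{i^k}(t)\cdots M_{i^1}(t)\|$ are subharmonic in $t\in\mathbb C$, and $\gamma_{2k}\le\gamma_k$. Their limit $\gamma$ is therefore subharmonic. A connected set with more than one point is non-thin at every point of its closure [16, Th. 3.8.3]. Applied to $(0,1]$, this says that $\limsup_{t\downarrow0}\gamma(t)=\gamma(0)$. ∎

### Proof of Lemma 2

The flow $e^{tJ}$ preserves $\|\cdot\|_Q$. Extend $f$ to be homogeneous of degree zero. On the unit sphere, $f(e^{tJ}v)$ is a trigonometric polynomial in $t$, with frequencies in a fixed finite set and coefficients continuous in $v$. Its averages therefore converge uniformly to a continuous limit. Hence there are $t_0,c>0$ such that
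$$f_0(v):=\frac1{t_0}\int_0^{t_0}f(e^{tJ}v)\,dt\ge c\qquad\text{for all }v\ne0.$$

The function $u(v)=\int_0^{t_0}(1-t/t_0)f(e^{tJ}v)\,dt$ is smooth, bounded and homogeneous of degree zero. Integration by parts gives $\langle\nabla u(v),Jv\rangle=f_0(v)-f(v)$. Put $U=\log\|v\|_Q^2+hu$. Since $\langle Qv,Jv\rangle=0$, Taylor expansion gives, uniformly in $v$,
$$\sum_ip_iU(M_iv)-U(v)=h^2f+h^2(f_0-f)+O(h^3).$$
For small $h$, the right-hand side is at least $ch^2/2$. Iterating yields $\gamma\ge ch^2/4$. ∎

### Proof of Theorem 1

*Parameters.* Let $q_i=\eta_ip_i$ and $\beta_i=cq_i$. By (5), taking $c$ slightly larger than $1/(2p_{\min})$ gives
$$\mu:=\min_i\big(\min\{\beta_i,2-\beta_i\}-\eta_i/2\big)>0.$$
For a common relaxation, $c=2/(\eta(p_{\min}+p_{\max}))$ gives $\mu=(\eta^*-\eta)/2$. Set
$$\rho=q_{\max}/q_{\min},\qquad h=\max\{\ell^2/\alpha,\|\Lambda\|,\|E\|\}/\vartheta.$$
It suffices to prove convergence when $h\rho\sqrt N/\mu$ is below an absolute constant.

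*Normalization.* Rescale $x,\sigma,\lambda$ by $\tau^{-1/2},\delta^{-1/2},\varepsilon^{-1/2}$, so that all step sizes become $1$. Keep the names $F$ and $\Lambda$ for the rescaled maps, and let $K=\delta^{1/2}E\varepsilon^{1/2}$. Measure the state and $F$ from their values at a fixed point of $T$. The original step sizes are at most $1/\vartheta$, so
$$\|K\|\le h,\qquad\|\Lambda\|\le h,\qquad\|F\|^2\le h\langle x,F\rangle,$$
and $F$ is $h$-Lipschitz.

Write $d=T\varpi-\varpi$, so that $d_\sigma=K\lambda$. Let $w=(x,\lambda)$ and $d_w=(d_x,d_\lambda)$, and define
$$g=\big(F+\Lambda^\top\lambda,\ \ K^\top(\sigma+2d_\sigma)-\Lambda(x+2d_x)\big).$$
The map $\varpi\mapsto g$ is $O(h)$-Lipschitz and vanishes at $0$.

Let $a$ range over the $2N$ components $x_i,\lambda_i$ of $w$, with $q_a,\eta_a$ those of the corresponding agent. Put $\beta_a=\beta_i$ for $a=\lambda_i$, and $\beta_a=2-\beta_i$ for $a=x_i$.

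In (2), component $a$ is projected onto a convex set. The argument of this projection is its equilibrium value plus $w_a-g_a$. Let $\psi_a$ be half the squared distance to that set, recentered at the equilibrium argument and with its affine part removed. Then $\psi_a$ is convex, its gradient is $1$-Lipschitz, and $0\le\psi_a(y)\le\|y\|^2/2$. With $\nu_a=\nabla\psi_a(w_a-g_a)$, the update rule and firm nonexpansiveness of the projection give
$$d_w=-g-\nu,\qquad\langle\nu,w+d_w\rangle\ge0.\tag{7}$$

*Lyapunov function.* Let $V=V_0+V_1+V_2$, where
$$V_0=\sum_i\frac{\|\Upsilon_i\varpi\|^2}{2q_i},\qquad V_1=c\big(\langle\sigma,K\lambda\rangle-\langle\lambda,\Lambda x\rangle\big),$$
$$V_2=\sum_a\frac{1-\beta_a}{q_a}\Gamma_a,\qquad\Gamma_a=\tfrac12\|g_a\|^2-\psi_a(w_a-g_a).$$
Since $|1-\beta_a|\le1-\mu$ and $c\le2/q_{\max}$,
$$V\ge\mu V_0-O(h)\frac{\|\varpi\|^2}{q_{\min}}\ge\frac{\mu}{4q_{\max}}\|\varpi\|^2.\tag{8}$$

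Let $\mathcal LV$ be the expected one-step increment of $V$. The first relation in (7) gives
$$\mathcal LV_0=-\langle w,\nu\rangle-\langle x,F\rangle-2\|d_\sigma\|^2+2\langle\Lambda^\top\lambda,d_x\rangle+\sum_i\frac{\eta_i}2\|\Upsilon_id\|^2.$$
Denoting by $d_{\sigma,i}$ the part of $d_\sigma$ owned by $i$, we also have
$$\mathcal LV_1=\sum_i\beta_i\Big(\|d_{\sigma,i}\|^2+\langle(K^\top\sigma-\Lambda x)_i,d_{\lambda_i}\rangle-\langle(\Lambda^\top\lambda)_i,d_{x_i}\rangle\Big)+O(h)\|d\|^2.$$
By (7),
$$\Lambda^\top\lambda=-d_x-\nu_x-F,\qquad K^\top\sigma-\Lambda x=-d_\lambda-\nu_\lambda+O(h\|d\|).$$
After substitution, the terms containing $F$ sum to at most $-\|F\|^2/h+2\|F\|\|d\|\le h\|d\|^2$. Using also $-\langle w,\nu\rangle\le\langle\nu,d_w\rangle$, we obtain
$$\mathcal L(V_0+V_1)\le\sum_a\Big((1-\beta_a)\langle\nu_a,d_a\rangle-\big(\beta_a-\tfrac{\eta_a}2\big)\|d_a\|^2\Big)-\mu\|d_\sigma\|^2+O(h)\|d\|^2.\tag{9}$$

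The role of $V_2$ is to cancel the terms containing $\nu$. Under a change $(\Delta w,\Delta g)$, (7) gives
$$\Delta\Gamma_a=-\langle\nu_a,\Delta w_a\rangle-\langle d_a,\Delta g_a\rangle+\tfrac12\|\Delta g_a\|^2-R_a,$$
with $0\le R_a\le\frac12\|\Delta w_a-\Delta g_a\|^2$. When agent $i$ is activated, $\Delta w_a=\eta_id_a$ for its own components, $\Delta w_a=0$ for the others, and $\|\Delta g\|=O(h)\eta_i\|\Upsilon_id\|$. Since $\sum_i\|\Upsilon_id\|\le\sqrt N\|d\|$,
$$\mathcal LV_2\le\sum_a\Big(-(1-\beta_a)\langle\nu_a,d_a\rangle+\max\{\beta_a-1,0\}\tfrac{\eta_a}2\|d_a\|^2\Big)+O(h\rho\sqrt N)\|d\|^2.\tag{10}$$

Add (9) and (10). If $\beta_a\le1$, the coefficient of $-\|d_a\|^2$ is $\beta_a-\eta_a/2\ge\mu$. Otherwise it is $\beta_a(1-\eta_a/2)\ge1-\eta_a/2\ge\mu$. Therefore $\mathcal LV\le-\frac\mu2\|d\|^2$.

By (8), $V(\varpi^k)$ is a nonnegative supermartingale. Almost surely, $\varpi^k$ is bounded and $\sum_k\|d^k\|^2<\infty$. Every cluster point is then a fixed point of $T$, so $x^k\to x^*$. ∎

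### Proof of Lemma 3

*Irreducibility.* Suppose $D(x,\sigma,\lambda)=0$. Then $\lambda$ is constant, $x=-\lambda/\alpha$ and $E^\top\sigma=x$. Summing the last relation gives $\lambda=x=0$, and then $\sigma=0$ because the graph is a tree. So $D$ is invertible.

Let $W$ be invariant under all $M_i$. Then $DW=W$, and hence $\Upsilon_iW=\Upsilon_iDW\subseteq W$. Thus $W$ is invariant under every $D_{ij}$. For an edge $l=(i,j)$ and $v=(x,\sigma,\lambda)$, we compute
$$D_{ji}v=\varepsilon_j(\sigma_l+\kappa\delta\lambda_i)e_{\lambda_j},\qquad D_{ij}v=-\delta\lambda_j(I+\kappa D_{ii})e_{\sigma_l},\qquad D_{ii}e_{\sigma_l}=-\varepsilon_ie_{\lambda_i}.$$
By (ii), $I+\kappa D_{ii}$ maps $W$ onto itself. Two implications follow:

- If $\sigma_l+\kappa\delta\lambda_i$ does not vanish on $W$, then $e_{\lambda_j}\in W$.
- If $\lambda_j$ does not vanish on $W$, then $e_{\sigma_l},e_{\lambda_i}\in W$.

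If $W$ contains some $e_{\lambda_i}$, these implications propagate along the tree, and $W$ contains all $e_{\lambda_i}$ and $e_{\sigma_l}$. Applying $D$ to $e_{\lambda_i}$ then gives $e_{x_i}\in W$, so $W$ is the whole space.

Otherwise, $\lambda_j$ and $\sigma_l+\kappa\delta\lambda_i$ vanish on $W$ for every edge. The latter functional is $\sigma_l\circ(I+\kappa D_{ii})$, so $\sigma_l$ and $\lambda_i$ vanish on $W$ too. The last row of $D$ now gives $(1-2\alpha\tau_i)x_i=0$, so $W=\{0\}$.

*Convergence of $x^k$ forces convergence of $\varpi^k$.* Agent $i$ is activated with probability $p_i$, independently of the past. By the conditional Borel–Cantelli lemma, almost surely, whenever the increments of a coordinate tend to zero, so does that coordinate of $T\varpi^k-\varpi^k$.

On the event $x^k\to0$, we thus have $\tilde x^k\to0$. Since $0$ is interior to $\Omega$, (2) gives $\lambda^k\to\mathbf 1$. In the same way $\tilde\lambda^k\to\mathbf 1$, and (2) gives $E^\top\sigma^k\to0$. Hence $\varpi^k\to\varpi^*$.

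*Convergence of $\varpi^k$ forces an exact hit.* If $\varpi^k\to\varpi^*$, the iteration is governed by the $M_i$ from some time $k_0$ on. Apply (F1) and the Markov property at each deterministic $k_0$. Since $\gamma>0$, almost surely this can happen only if $\varpi^{k_0}=\varpi^*$.

If $\eta\ne1$, each update map is finite-to-one by (iii). So only countably many initial states can reach $\varpi^*$ in finite time. If $\eta=1$, an update that lands at $\varpi^*$ has both projections inactive. It is then given by the invertible matrix $M_i$, and must have started at $\varpi^*$. ∎

### Proof of Lemma 4

In this proof, write $n=N_0$ and let $p_f=rp_{\min}$.

*Step 1: reduction.* With the stated zero step sizes, the subspace spanned by $\lambda_1,\dots,\lambda_{2n}$ and the $2n$ edges between agents $0,\dots,2n$ is invariant. Let $E_0$ be the corresponding invertible submatrix of $E$.

Fix $\xi\in(0,1/4)$. Put $c_i=1$ for odd $i$, $c_i=\xi$ for even $i<2n$, and $c_{2n}=\sqrt2\,\xi$. Define $\varepsilon_i$ by $\eta^2p_fp_i\delta\varepsilon_i=h^2c_i^2$, where $h$ is small. Use the coordinates $v=(u,y)$ given by
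$$u=\sigma/\sqrt{\eta p_f\delta},\qquad y_i=\lambda_i/\sqrt{\eta p_i\varepsilon_i}.$$
With $B=E_0\,\mathrm{diag}(c_i)$ and $G=B^\top B$,
$$M_iv=v+\frac h{p_i}\Upsilon_iJv-\frac{\kappa h^2}{\eta p_fp_i}\Upsilon_i(0,Gy),\qquad J=\begin{bmatrix}0&B\\-B^\top&0\end{bmatrix}.$$
Here $\Upsilon_i=0$ for $i\le0$. Let $g=Jv$ and $r_i=p_f/p_i\in\{1,r\}$. The function of Lemma 2 satisfies
$$p_ff=-\frac{2\kappa}\eta\langle Qv,(0,Gy)\rangle+\sum_ir_i\|\Upsilon_ig\|_Q^2-2\sum_ir_i\langle Qv,\Upsilon_ig\rangle^2.\tag{11}$$
We denote time averages along $e^{tJ}v$ by a bar. Note that $\|g\|$ is constant along this flow. On average, half of $\|g\|^2$ lies in the $u$-coordinates and half in the $y$-coordinates.

*Step 2: the spectrum.* Let $\theta_k=(2k-1)\pi/(4n)$ for $k=1,\dots,n$. We seek eigenvectors of $G$ for which $c_jy_j$ is $\sin(j\theta_k)$ times a constant depending on the parity of $j$. The boundary conditions hold, since $\sin0=0$ and $\sin((2n+1)\theta_k)=\sin((2n-1)\theta_k)$. The two constants form an eigenvector of
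$$\begin{bmatrix}2&-2\cos\theta_k\\-2\xi^2\cos\theta_k&2\xi^2\end{bmatrix}.$$
This yields all $2n$ eigenvalues of $G$, which are distinct:
$$\omega^2=1+\xi^2\pm\sqrt{(1+\xi^2)^2-4\xi^2\sin^2\theta_k}.$$
The *low* eigenvalues lie in $(0,2\xi^2]$, and the *high* ones in $[2,2+2\xi^2]$. Each corresponds to a plane that $J$ rotates with frequency $\omega$.

Let $\Pi$ be the orthogonal projection onto the sum of the low planes. It is a function of $J^2=-\mathrm{diag}(BB^\top,G)$, so it does not mix $u$ and $y$. Moreover,
$$I-\Pi\preceq-J^2/2,\qquad\|\Pi-(I+J^2/2)\|\le\xi^2.\tag{12}$$
Take $Q=\Pi+\chi(I-\Pi)$ with a small $\chi>0$. Split $v=v_L+v_H$ and $g=g_L+g_H$ into low and high parts.

*Step 3: low oscillations are spread out.* With $s=2\xi/(1+\xi^2)$, the low frequencies are
$$\omega_k=\sqrt{(1+\xi^2)/2}\,\Big(\sqrt{1+s\sin\theta_k}-\sqrt{1-s\sin\theta_k}\Big).$$
All odd Taylor coefficients of $\sqrt{1+z}-\sqrt{1-z}$ are nonzero. By a Vandermonde argument, the expressions in parentheses are linearly independent analytic functions of $s$. Hence, for $\xi$ outside a countable set, $\omega_1,\dots,\omega_n$ are rationally independent for every $n$. We choose such a $\xi$.

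Consider a vector in the $k$-th low plane. On each parity class of nodes or edges, it is a sinusoid with phase increment $2\theta_k$, apart from the factor $1/\sqrt2$ in $y_{2n}$. For $n\ge2$ and every phase $\phi$,
$$\sum_{j=1}^n\sin^2(2j\theta_k+\phi)\ge\frac n2-\frac1{2\sin(\pi/2n)}\ge\frac n7.$$
Thus each squared coordinate of the vector is $O(1/n)$ times its squared norm.

Each coordinate of $e^{tJ}v_L$ therefore has the form $\sum_ka_k\cos(\omega_kt+\phi_k)$, with $\sum_ka_k^2=O(1/n)\|v_L\|^2$. By rational independence, its average fourth power is at most $3(\sum_ka_k^2/2)^2$. Summing over the $4n$ coordinates and applying the Cauchy–Schwarz inequality gives
$$\overline{\|v_L\|_\infty^2}=O(n^{-1/2})\|v_L\|^2.$$

Each block has at most three coordinates, and $\|v\|_Q=1$. Hence
$$\langle Qv,\Upsilon_ig\rangle^2\le(6\|v_L\|_\infty^2+2\chi)\|\Upsilon_ig\|^2.$$
Since $\|g\|$ is constant in time,
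$$\overline{\textstyle\sum_ir_i\langle Qv,\Upsilon_ig\rangle^2}=O\big(r(n^{-1/2}+\chi)\big)\|g\|^2.\tag{13}$$

*Step 4: energy injected into the low planes.* We use $\|\cdot\|_Q\ge\|\Pi\cdot\|$ in the second term of (11). The cross terms between $g_L$ and $g_H$ average to zero, because their frequencies differ.

Write $J=J_0+J_1$, where $J_0$ comes from the odd columns of $B$ and $J_1$ from the even ones. Then $J_0$ commutes with every $\Upsilon_i$, and $\|J_1\|=\sqrt2\,\xi$. Since $\|Jg_L\|\le\sqrt2\,\xi\|g_L\|$, we have $\|J_0g_L\|\le2\sqrt2\,\xi\|g_L\|$. Consequently, the odd $y$-coordinates carry at most $4\xi^2\|g_L\|^2$ of the squared norm of $g_L$. By (12),
$$\sum_i\|(I-\Pi)\Upsilon_ig_L\|^2\le\tfrac12\sum_i\|J\Upsilon_ig_L\|^2\le9\xi^2\|g_L\|^2.$$
The even $y$-coordinates have weight $r_i=r$, and all other coordinates have weight $1$. Hence
$$\overline{\textstyle\sum_ir_i\|\Pi\Upsilon_ig_L\|^2}\ge\Big(\frac{1+r}2-13r\xi^2\Big)\|g_L\|^2.\tag{14}$$

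Every column of $G$ has an off-diagonal entry of modulus at least $\xi$. So (12) gives $\|\Pi e_{y_i}\|\ge\xi/2-\xi^2\ge\xi/4$. Each block has exactly one $y$-coordinate, and $\Pi$ does not mix $u$ and $y$. Therefore
$$\overline{\textstyle\sum_ir_i\|\Pi\Upsilon_ig_H\|^2}\ge\frac{\xi^2}{32}\|g_H\|^2.\tag{15}$$

*Step 5: the balance.* The average of $\langle Qv,(0,Gy)\rangle$ is $(\|g_L\|^2+\chi\|g_H\|^2)/2$. Inserting this and (13)–(15) into (11) gives
$$p_f\bar f\ge\Big(\frac{1+r}2-\frac\kappa\eta-13r\xi^2\Big)\|g_L\|^2+\Big(\frac{\xi^2}{32}-\frac{\kappa\chi}\eta\Big)\|g_H\|^2-O\big(r(n^{-1/2}+\chi)\big)\|g\|^2.$$
By hypothesis, $(1+r)/2>\kappa/\eta$. Choose $\xi$ small, then $n$ large and $\chi$ small; these choices do not depend on $N$ or $\delta$. As $J$ is invertible, $g\ne0$, and so $\bar f>0$ for every $v$. Lemma 2 gives $\gamma>0$ for all small $h$. ∎

### Proof of Theorem 2

Fix $\delta$, and let $\tau,\varepsilon\to0$. Then $D$ tends to the map that sends $\lambda$ to $\delta E\lambda$ in the $\sigma$-coordinates and is otherwise zero. So $M_i$ and $I+\kappa D_{ii}$ tend to triangular matrices with unit diagonal. The linear part of every affine piece of an update map tends to a triangular matrix with diagonal entries in $\{1,1-\eta\}$. Hypotheses (i)–(iii) of Lemma 3 therefore hold for all small $\tau,\varepsilon$.

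Take small $\varepsilon_1,\dots,\varepsilon_{2N_0}$ from Lemma 4, and set all other $\varepsilon_i$ and all $\tau_i$ equal to $t$. The $M_i$ are polynomial in $t$, and $\gamma(0)>0$. Lemma 1 gives arbitrarily small $t>0$ with $\gamma(t)>0$, and Lemma 3 completes the proof. ∎

### Proof of Corollary 1

Choose $r$ with $4/(1+r)<\eta$ and apply Theorem 2. Zero delays respect any delay bound. As $N\to\infty$, we have $p_{\min}\to0$ and
$$Np_{\min}=\frac N{N+N_0(r-1)}\to1.$$
So (1) holds when $N$ and $\vartheta$ are large and $c$ is close to $1$. By diagonal dominance, (3) holds once all step sizes are at most $1/(\vartheta+3)$. Finally, uncountably many initial states have $\sigma^0=0$. ∎

### Proof of Theorem 3

(i) Let $d=T\varpi-\varpi$, and let $\varpi^*$ be a fixed point of $T$. By the optimality conditions of the two projections and monotonicity,
$$\langle\Phi d,\varpi-\varpi^*\rangle\le-\|d\|_\Phi^2-\langle F(x)-F(x^*),x-x^*+d_x\rangle\le-\|d\|_\Phi^2+\frac\vartheta2\|d_x\|^2.\tag{16}$$
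The last step uses Standing Assumption 2 and $\ell^2/(4\alpha)<\vartheta/2$.

Define $a=\sqrt\delta E\lambda$, so that $d_\sigma=\sqrt\delta\,a$. Define also
$$Y=\delta\sum_i\deg(i)\|d_{\lambda_i}\|^2,\qquad Z=\|(d_x,0,d_\lambda)\|_\Phi^2.$$
Apply $\Phi\succeq\vartheta I$ to the vector with primal and dual parts $d_{x_i},d_{\lambda_i}$ at a single agent $i$, zero at the others, and with edge part $-\delta E$ times the dual part. Summing over $i$ gives
$$Z\ge Y+\vartheta(\|d_x\|^2+\|d_\lambda\|^2).\tag{17}$$

Let $E_+$ keep only the $+1$ entries of $E$. Then
$$\|d\|_\Phi^2=Z+\|a\|^2+2\sqrt\delta\langle a,Ed_\lambda\rangle,\qquad\sum_i\|\Upsilon_id\|_\Phi^2=Z+\|a\|^2+2\sqrt\delta\langle a,E_+d_\lambda\rangle.$$

Take $V=\|\varpi-\varpi^*\|_\Phi^2+(2-\eta/2)\|a\|^2$, and let $\mathcal LV$ be its expected one-step increment. We have $p_i\eta_i=\eta p_{\min}$ and $\eta_i\le\eta$, so (16) yields
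$$\frac{\mathcal LV}{\eta p_{\min}}\le-(2-\eta)(Z+\|a\|^2)+\vartheta\|d_x\|^2+\eta\sqrt\delta\langle a,(2E_+-E)d_\lambda\rangle+\eta\Big(2-\frac\eta2\Big)Y.$$
The matrix $2E_+-E$ is the unsigned incidence matrix, so $\delta\|(2E_+-E)d_\lambda\|^2\le2Y$. The third term is thus at most $\|a\|^2+\eta^2Y/2$. With (17),
$$\frac{\mathcal LV}{\eta p_{\min}}\le-(1-\eta)\big(\|a\|^2+\vartheta\|d_x\|^2+\vartheta\|d_\lambda\|^2\big)-(2-3\eta)Y.$$
For $\eta\le2/3$, we conclude as in the proof of Theorem 1.

(ii) Let agent 1 own the only edge. Set $\delta=\varepsilon_2=s$ and $\tau_1=\tau_2=\varepsilon_1=t$. For $t=0$, the plane of $(\sigma,\lambda_2)$ is invariant, and the two agents act on it by
$$\begin{bmatrix}1&-s\\0&1\end{bmatrix},\qquad\begin{bmatrix}1&0\\s&1-2s^2\end{bmatrix}.$$
At $s=1$, the determinants are $\pm1$, and the powers of the first matrix are unbounded. The only finite union of lines that the first matrix preserves is the $\sigma$-axis, which the second matrix moves. So $\gamma>0$ by (F2). Lemma 1, with parameter $1-s$, gives some $s\in(3/4,1)$ for which $\gamma>0$.

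Fix this $s$, and let $\alpha=\vartheta=(1/s-1)/2$. As $t\to0$, the least eigenvalue of $\Phi$ tends to $1/s-1=2\vartheta$. Also $\ell^2/(2\alpha)=\vartheta/2$, so (3) holds for small $t$.

The hypotheses of Lemma 3 also hold for small $t$. Indeed, $M_1$ and $I+2D_{11}$ tend to triangular matrices with unit diagonal, and $\det M_2\to1-2s^2\ne0$. Lemma 1, now with parameter $t$, gives a small $t>0$ with $\gamma>0$, and Lemma 3 applies. ∎
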